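# Online Prediction of Returns under Arbitrary Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in reinforcement learning is to predict a discounted sum of future rewards. Worst-case analyses of this task have relied on geometric discounting and its Bellman equation. We study arbitrary nonincreasing summable discount sequences $(w_k)$, with no statistical assumptions on the rewards. We determine the minimax squared-loss regret against $N$ experts up to universal constants, for every such discount, every $N$, and every horizon. The regret stays bounded exactly when $S=\sum_k k^2w_k^2$ is finite, and its supremum over horizons is then of order $S\log N$. For $w_k=k^{-\alpha}$, the threshold is $\alpha=3/2$, so bounded regret is possible even when the mean delay of the feedback is infinite. Our forecaster keeps a clipped eligibility trace for each future reward and maximizes a concave potential over possible futures. We also give a bound for general function classes. It yields the optimal rate $Sd\log T$ for linear predictors and the optimal nonparametric exponents under power-law discounting.

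## 1 Introduction

Value prediction differs from supervised regression because its label arrives gradually. A prediction made today concerns all later rewards, and each new reward reveals one more part of it. The learner must compare candidate predictors before it knows their losses.

With geometric discounting, the return equals the next reward plus a fixed multiple of the next return. Temporal-difference (TD) learning uses this identity (Sutton, 1988), and so do its guarantees on arbitrary sequences (Schapire and Warmuth, 1996; Forster and Warmuth, 2003). Given the observed rewards, every past return is a known function of one unknown number, the current return.

Other discounts lack this structure. Examples include fixed look-ahead windows and the power laws used to model time preference (Loewenstein and Prelec, 1992; Fedus et al., 2019). Past returns then depend on the future through many different linear combinations.

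This raises a basic question: how does the best achievable regret depend on the discount sequence? To our knowledge, the question has been open even for two experts. Results on delayed feedback suggest that the mean lag, which is proportional to $\sum_k kw_k$, should govern the answer. We show that the governing quantity is $\sum_k k^2w_k^2$, which can be finite when the mean lag is infinite.

**Our contributions.**

1. **The minimax regret for every discount.** We give matching upper and lower bounds against $N$ experts. The constants do not depend on the discount, the horizon, or $N$ (Theorem 2). This characterizes the discounts that permit bounded regret (Corollary 3).

2. **A forecaster that needs no Bellman equation.** We construct a deterministic algorithm whose errors satisfy, on every sequence, an inequality of the kind that holds for martingale noise with variance of order $\sum_k k^2w_k^2$ (Theorem 4).

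3. **Infinite comparison classes.** We prove an entropy bound for general classes (Theorem 5). We match it with lower bounds for linear predictors and for nonparametric classes (Theorems 6 and 7).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results and Section 5 discusses them. All proofs are in the appendices.

## 2 Related work

**Return prediction on arbitrary sequences.** Schapire and Warmuth (1996) introduce the model for geometric discounting. They prove upper and lower loss bounds relative to linear predictors. Forster and Warmuth (2003) obtain regret logarithmic in the horizon against linear predictors. These two papers are the closest to ours. Li (2008) compares TD with residual gradient in the same model. Sun and Bagnell (2015) treat more general classes, with a discount-dependent factor multiplying the comparator's loss.

**General discounting.** Lattimore and Hutter (2014) study the time consistency of general discounts. Fedus et al. (2019) approximate hyperbolic values by mixtures of geometrically discounted values. Neither work gives regret bounds for prediction. Chernov and Zhdanov (2010) discount past losses while observing each label immediately, which is a different problem.

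**Delayed feedback.** Weinberger and Ordentlich (2002) handle a fixed delay by interleaving copies of an undelayed learner. Joulani et al. (2013) extend this reduction to variable delays. Section 5 compares our rates with those obtained from these reductions.

**Techniques.** Choosing a prediction by a fixed-point argument, so that a mixture of tests cannot grow, is the idea of defensive forecasting (Vovk et al., 2005; Chernov et al., 2010). Predicting a future window from its mirror image in the past appears in selective prediction (Drucker, 2013; Qiao and Valiant, 2019). Our chaining argument follows Rakhlin and Sridharan (2014) and Gaillard and Gerchinovitz (2015). The lower bounds use repeated outcomes, as is usual under delay, and the Bayesian argument of Vovk (2001). The new ingredient is a potential that is concave in all unseen rewards, at a cost controlled by a maximal inequality.

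## 3 Problem formulation

Fix a horizon $T\ge1$ and a discount sequence $(w_k)_{k\ge1}$. The learner knows both.

**Assumption 1 (Discounts and rewards).** The discounts satisfy $w_1\ge w_2\ge\cdots\ge0$ and $0<W:=\sum_kw_k<\infty$. Every reward $r_t$ lies in $[-1,1]$.

This assumption is in force throughout.

**Observations and predictions.** An arbitrary infinite sequence $(x_t,r_t)_{t\ge1}$ is fixed, with contexts $x_t$ in a set $\mathcal X$. At round $t$, the learner observes $(x_t,r_t)$ and outputs a prediction $\hat y_t$ of the return
$$
y_t=\sum_{k\ge1}w_kr_{t+k}.
$$
It receives no other feedback.

**Regret.** For a class $\mathcal F$ of real functions on $\mathcal X$, the minimax regret is
$$
V_T(\mathcal F)=\inf_{\text{learners}}\ \sup_{(x_t,r_t)}\
\mathbb E\left[\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{f\in\mathcal F}\sum_{t=1}^T(f(x_t)-y_t)^2\right].
$$
The expectation is over the learner's randomness. For $N$ experts, $\mathcal X=\mathbb R^N$ and $\mathcal F$ consists of the coordinate maps. We then write $V_T(N)$.

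**Complexity of the discount.** Define
$$
S_m=\sum_{k=1}^mk^2w_k^2,\qquad S=\lim_{m\to\infty}S_m,\qquad \rho_m=\sum_{k>m}w_k.
$$
For an integer $1\le n\le T$, let
$$
\Lambda_T(n)=T\max_{n\le m\le T}\frac{S_m}{m}+T\rho_T^2 .
$$
We use $C$ for universal constants and $\asymp$ for equality up to constant factors. For sequences indexed by $t=1,\dots,T$, the notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ is Euclidean.

## 4 Main results

### 4.1 Minimax regret against finitely many experts

**Theorem 2 (Minimax regret).** Let $N\ge2$, $L=\lfloor\log_2N\rfloor$, and $n=\lceil T/L\rceil$. Then
$$
\boxed{\ \tfrac1{17}\,\Lambda_T(n)\ \le\ V_T(N)\ \le\ 14000\,\Lambda_T(n).\ }
$$
A deterministic learner attains the upper bound.

The two terms of $\Lambda_T(n)$ correspond to two simple environments. In the first, the reward is a random sign that changes every $m$ rounds. Each sign costs the learner order $S_m$, and $N$ experts can encode all the signs when $m\ge n$. In the second, one random sign determines all rewards after the horizon. The theorem shows that no environment is harder than these by more than a constant factor.

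**Corollary 3 (When regret is bounded).** For every $N\ge2$,
$$
\sup_TV_T(N)\asymp S\log N,
$$
with universal constants. In particular, regret is bounded if and only if $S<\infty$.

If $w_k=k^{-\alpha}$ and $T\ge\log_2N$, then, with constants depending only on $\alpha$,
$$
V_T(N)\asymp
\begin{cases}
\log N, & \alpha>3/2,\\
\log N\cdot\log(2T/\log_2N), & \alpha=3/2,\\
T^{3-2\alpha}(\log N)^{2\alpha-2}, & 1<\alpha<3/2.
\end{cases}
$$

For geometric discounting, $S\asymp(1-\gamma)^{-3}$. For an undiscounted window of length $H$, $S\asymp H^3$. For the hyperbolic discount $w_k=1/k$ cut off after $H$ steps, $S=H$, although the returns have range of order $\log H$.

### 4.2 A forecaster with clipped traces

Fix a look-ahead $n\in\{1,\dots,T\}$.

**Distant rewards.** For $k\le T$, split $w_k=v_k+u_k$, where
$$
v_k=(w_k-w_n)_+,\qquad u_k=\min\{w_k,w_n\}.
$$
We predict the part of the return weighted by $u$ from its mirror image in the past. With $r_s=0$ for $s\le0$, set
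$$
B_t=\sum_{k=1}^Tu_kr_{t-k},\qquad \tilde y_t=B_t+\sum_{k=1}^nv_kr_{t+k}.
$$
The learner knows $B_t$ at round $t$. The proxy return $\tilde y_t$ depends on at most $n$ unseen rewards.

**Tests.** The algorithm takes a finite family of tests with weights $\pi_i>0$ and $\sum_i\pi_i\le1$. At round $t$, test $i$ supplies a continuous real function $\beta_t^i(\omega)$ of the candidate prediction $\omega$. This function may depend on everything observed so far. We write $\beta^i_t=\beta^i_t(\hat y_t)$ for its realized value. For an expert $f$, the test will be a multiple of $f(x_t)-\omega$.

**Clipping levels.** For $1\le k\le n$, define
$$
h_k=\sum_{l=1}^n\min\{w_l,w_k\},\qquad q_k=\frac{h_k^2}{45S_n}.
$$
Let $[z]_q$ be the projection of $z$ onto $[-q,q]$. We use the convention $0/0=0$.

---

**Algorithm 1: Forecasting with clipped traces**

For every test $i$ and every $1\le s\le T+n$, set $z^i_{0,s}=c^i_{0,s}=D^i_0=0$. For $t=1,\dots,T$:

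1. Observe $(x_t,r_t)$. Define the possible reward sequences and their proxy returns by
$$
\mathcal C_t=\{\xi\in[-1,1]^{T+n}:\xi_s=r_s\text{ for }s\le t\},\qquad
Y_t(\xi)=B_t+\sum_{k=1}^nv_k\xi_{t+k}.
$$

2. For a candidate $\omega\in Y_t(\mathcal C_t)$, define a tentative update for each test. For $s=t+k$ with $1\le k\le n$, put
$$
\begin{aligned}
z^i_{t,s}&=\big[z^i_{t-1,s}+v_k\beta^i_t(\omega)\big]_{q_k},\\
o^i_{t,s}&=z^i_{t-1,s}+v_k\beta^i_t(\omega)-z^i_{t,s},\\
c^i_{t,s}&=\max\{c^i_{t-1,s},\,(z^i_{t,s})^2/q_k\}.
\end{aligned}
$$
For all other $s$, leave $z$ and $c$ unchanged and put $o^i_{t,s}=0$. Put
$$
D^i_t=D^i_{t-1}+\beta^i_t(\omega)(B_t-\omega)-\sum_s|o^i_{t,s}|.
$$

3. Form
$$
G^i_t(\xi)=D^i_t+\sum_s\big(z^i_{t,s}\xi_s-c^i_{t,s}\xi_s^2\big),\qquad
\Psi_t(\xi;\omega)=\sum_i\pi_ie^{G_t^i(\xi)}.
$$

4. Choose the smallest $\omega$ such that $Y_t(\xi)=\omega$ for some maximizer $\xi$ of $\Psi_t(\cdot;\omega)$ over $\mathcal C_t$. Predict $\hat y_t=\omega$ and keep the corresponding update.

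---

The trace $z^i_{t,s}$ records how strongly the past gains of test $i$ depend on the unseen reward $r_s$. The quadratic terms make the potential concave. Step 4 predicts the proxy return of the future that makes the potential largest.

**Theorem 4 (Guarantee for every test).** Step 4 always has a solution. On every sequence,
$$
\|y-\tilde y\|^2\le413\,\Lambda_T(n), \tag{1}
$$
and, for every test $i$,
$$
\langle\beta^i,\tilde y-\hat y\rangle\le540\,S_n\|\beta^i\|^2+\ln(1/\pi_i). \tag{2}
$$

Inequality (2) has the form of an exponential martingale bound with variance of order $S_n$. Here it holds deterministically, and the tests need not be bounded.

### 4.3 Infinite comparison classes

Let $\mathcal N(\varepsilon)$ be the covering number of $\mathcal F$ in the supremum distance, and let $\mathcal H(\varepsilon)=\ln(2\mathcal N(\varepsilon))$.

**Theorem 5 (Entropy bound).** For every class $\mathcal F$, every $1\le n\le T$, and every $\delta>0$,
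$$
V_T(\mathcal F)\le C\left(T\delta^2+S_n\mathcal H(\delta)+\sqrt{S_nT}\int_0^\delta\sqrt{\mathcal H(\varepsilon)}\,d\varepsilon+\Lambda_T(n)\right).
$$

We give two settings in which this bound is sharp.

**Theorem 6 (Linear predictors).** Let $d\ge2$. Let $\mathcal F_d$ consist of the maps $x\mapsto\theta^\top x$ with $\|\theta\|_\infty\le1$, on the contexts $x\in\mathbb R^d$ with $\|x\|_1\le W$. Then
$$
V_T(\mathcal F_d)\le CSd\ln(2T),\qquad
\liminf_{T\to\infty}\frac{V_T(\mathcal F_d)}{\ln T}\ge\frac{(d-1)S}{12}.
$$

Thus logarithmic regret, which Forster and Warmuth (2003) obtained for geometric discounting, is achievable against this class exactly when $S<\infty$.

**Theorem 7 (Nonparametric classes).** Let $0<p<2$ and $w_k=k^{-\alpha}$, where $\alpha>1$ and $\alpha\ne3/2$. Set $a=\min\{\alpha-1,1/2\}$. Every class with $\mathcal H(\varepsilon)=O(\varepsilon^{-p})$ for $\varepsilon\le1$ satisfies
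$$
V_T(\mathcal F)=O\big(T^{\,1-2a/(1+ap)}\big).
$$
Some class with this entropy bound has minimax regret of exactly this order.

For $\alpha>3/2$, the exponent is $p/(2+p)$, as in online regression with immediate labels (Rakhlin and Sridharan, 2014). For $\alpha<3/2$, it is strictly larger.

### 4.4 Application to policy evaluation

Suppose the data form a stochastic process. Let $\nu_t$ be the conditional mean of $y_t$ given the history through round $t$. Let the experts be any square-integrable value estimates computed from that history, such as TD learners with different stepsizes.

The expected squared loss of such an estimate equals its expected squared distance to $\nu_t$ plus $\mathbb E(y_t-\nu_t)^2$. The last term cancels in the regret. The learner of Theorem 2 therefore satisfies
$$
\sum_{t=1}^T\mathbb E(\hat y_t-\nu_t)^2\le\min_i\sum_{t=1}^T\mathbb E(x_{t,i}-\nu_t)^2+C\Lambda_T(n).
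$$
This guarantee uses one trajectory and requires neither stationarity nor a Markov property. Deterministic sequences are a special case, so the additive term is optimal up to constants.

## 5 Discussion and comparison with prior work

Delayed-feedback reductions apply to general discounts in two direct ways. To compare them with our result, take bounded experts, a fixed $N$, and $w_k=k^{-\alpha}$ with $1<\alpha<2$.

The first approach truncates each return after $n$ rewards and uses the reduction of Weinberger and Ordentlich (2002). Its bound has order $n+T\rho_n$, which is $T^{1/\alpha}$ at the best $n$.

The second samples a lag $k$ with probability $w_k/W$ and treats $Wr_{t+k}$ as an unbiased delayed label. The bound of Joulani et al. (2013) then scales with the number of outstanding labels, which has order $T^{2-\alpha}$.

| Method | $1<\alpha<3/2$ | $3/2<\alpha<2$ |
|---|---|---|
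| Truncation and fixed delay | $T^{1/\alpha}$ | $T^{1/\alpha}$ |
| Random lag | $T^{2-\alpha}$ | $T^{2-\alpha}$ |
| Minimax regret (Corollary 3) | $T^{3-2\alpha}$ | $1$ |

Both reductions wait for a label before using it. Algorithm 1 revises its estimate of every outstanding return in each round.

Our results have several limits. They concern squared loss and nonincreasing discounts, and the constants are not optimized. Step 4 is a scalar search whose inner problem is a concave maximization in $n$ variables, and we assume that it is solved exactly. The lower bound in Theorem 7 concerns one class with the given entropy. A characterization for each individual infinite class remains open.

## Appendix roadmap

Appendix A bounds the reflected kernel and the clipped traces. Appendix B analyzes Algorithm 1. Appendix C derives the regret upper bounds, and Appendix D proves the lower bounds.

## A Preliminary lemmas

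We use two classical inequalities for nonnegative sequences. The first is the dual form of Hardy's inequality (Hardy et al., 1952):
$$
\sum_{k\ge1}\Big(\sum_{l\ge k}\frac{a_l}{l}\Big)^2\le4\sum_{l\ge1}a_l^2. \tag{3}
$$
The second is the one-sided maximal inequality (Hardy and Littlewood, 1930):
$$
\sum_{s\in\mathbb Z}\Big(\sup_{l\ge1}\frac1l\sum_{j=1}^la_{s-j}\Big)^2\le4\sum_{s\in\mathbb Z}a_s^2. \tag{4}
$$
The next estimate is also classical (Chaundy and Jolliffe, 1916). We prove it to fix the constant.

**Lemma 8 (Monotone sine sums).** If $u_1\ge\dots\ge u_T\ge0$ and $U=\max_kku_k$, then $|\sum_{k=1}^Tu_k\sin k\phi|\le(1+\pi)U$ for all real $\phi$.

*Proof.* By symmetry, assume $0<\phi\le\pi$. Set $u_k=0$ for $k>T$ and $j=\lfloor1/\phi\rfloor$. The terms with $k\le j$ contribute at most $\sum_{k\le j}ku_k\phi\le U$.

Every sum of consecutive terms $\sin k\phi$ has absolute value at most $1/\sin(\phi/2)\le\pi/\phi$. By summation by parts, the remaining terms contribute at most $\pi u_{j+1}/\phi\le\pi(j+1)u_{j+1}\le\pi U$. ∎

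In the next two lemmas, we fix a test and drop its index.

**Lemma 9 (Concavity).** For every round $t$ and every candidate $\omega$, the function $e^{G_t}$ is concave on $\mathcal C_t$.

*Proof.* The sequences $h_k$ and $q_k$ are nonincreasing. Moreover, $h_k\le kw_k+\sum_{l=k}^nw_l$. The triangle inequality and (3), with $a_l=lw_l$ for $l\le n$ and $a_l=0$ otherwise, give $\sum_kh_k^2\le9S_n$. Hence $\sum_kq_k\le1/5$.

On $\mathcal C_t$, the function $G_t$ varies only through the coordinates $s=t+k$ with $1\le k\le n$. Every update of such a coordinate so far used a clipping level at most $q_k$. Therefore $c_{t,s}\le q_k$. The definition of $c_{t,s}$ also gives $z_{t,s}^2\le c_{t,s}q_k$. For $|\xi_s|\le1$, it follows that
$$
|\partial_sG_t(\xi)|=|z_{t,s}-2c_{t,s}\xi_s|\le3\sqrt{c_{t,s}q_k}.
$$
In a direction $\Delta$ supported on these coordinates, the second derivative of $e^{G_t}$ is
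$$
e^{G_t}\Big[\Big(\sum_s\Delta_s\,\partial_sG_t\Big)^2-2\sum_sc_{t,s}\Delta_s^2\Big].
$$
By Cauchy–Schwarz, the bracket is at most $(9\sum_kq_k-2)\sum_sc_{t,s}\Delta_s^2\le0$. ∎

**Lemma 10 (Cost of curvature and clipping).** The realized updates satisfy
$$
\sum_sc_{T,s}+2\sum_{t,s}|o_{t,s}|\le540\,S_n\|\beta\|^2.
$$

*Proof.* Extend $\beta$ by zero outside $\{1,\dots,T\}$. Fix $s$ and define
$$
M_s=\sup_{l\ge1}\frac1l\sum_{j=1}^l|\beta_{s-j}|.
$$
Consider a round $t$ at which coordinate $s$ is updated, and write $k=s-t$. The total absolute input to the trace through this round is
$$
A_{t,s}=\sum_{l=k}^nv_l|\beta_{s-l}|.
$$
For $l\ge k$, we have $v_l\le w_l=\min\{w_l,w_k\}$. The weights $\min\{w_l,w_k\}$, $1\le l\le n$, are nonincreasing in $l$. They are therefore a nonnegative combination of indicators of initial segments, which gives
$$
A_{t,s}\le\sum_{l=1}^n\min\{w_l,w_k\}\,|\beta_{s-l}|\le h_kM_s.
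$$
Equivalently,
$$
A_{t,s}^2\le45\,S_nq_kM_s^2. \tag{5}
$$

Clipping does not increase absolute values. By induction,
$$
|z_{t,s}|\le|z_{t-1,s}+v_k\beta_t|\le A_{t,s}.
$$
Together with (5), this yields $c_{T,s}\le45S_nM_s^2$.

Before the update, the trace is either zero or bounded by $q_{k+1}\le q_k$. Hence $|o_{t,s}|\le v_k|\beta_t|$. Suppose some $o_{t,s}$ is nonzero, and let $t$ be the last such round. Then $A_{t,s}>q_k$, and (5) forces $q_k>0$. Consequently,
$$
\sum_j|o_{j,s}|\le A_{t,s}\le\frac{A_{t,s}^2}{q_k}\le45\,S_nM_s^2.
$$
Coordinate $s$ thus contributes at most $135S_nM_s^2$. Summing over $s$ and applying (4) proves the lemma. ∎

## B Proof of the forecasting guarantee

*Proof of Theorem 4.*

**Error of the proxy.** We have
$$
y_t-\tilde y_t=e_t+\sum_{k>T}w_kr_{t+k},\qquad e_t=\sum_{k=1}^Tu_k(r_{t+k}-r_{t-k}).
$$
For $t\le T$, the term $e_t$ involves only $r_1,\dots,r_{2T}$. It is a convolution of this finite sequence, with a Fourier multiplier of modulus $2|\sum_ku_k\sin k\phi|$. Parseval's identity and Lemma 8 give
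$$
\|e\|^2\le8(1+\pi)^2TU^2,\qquad U=\max_{k\le T}ku_k=\max_{n\le m\le T}mw_m.
$$
Monotonicity gives $S_m\ge m^3w_m^2/3$. Hence $\|e\|^2\le412\,T\max_{n\le m\le T}S_m/m$. The other term has norm at most $\sqrt T\rho_T$. The triangle inequality and Cauchy–Schwarz now give (1).

**Existence of the prediction.** The set $Y_t(\mathcal C_t)$ is a compact interval. The function $\Psi_t(\xi;\omega)$ is jointly continuous, and Lemma 9 shows that it is concave in $\xi$. Since $Y_t$ is affine, the correspondence
$$
\omega\mapsto Y_t\Big(\operatorname*{arg\,max}_{\xi\in\mathcal C_t}\Psi_t(\xi;\omega)\Big)
$$
maps this interval to its nonempty compact subintervals and has a closed graph. Kakutani's theorem gives a fixed point. The set of fixed points is compact, so it has a smallest element.

**The potential does not grow.** Write $\Psi_t$ for the realized potential. Set $G_0^i=0$ and $\mathcal C_0=[-1,1]^{T+n}$. For $\xi\in\mathcal C_t$, the updates give
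$$
\begin{aligned}
G^i_t(\xi)-G^i_{t-1}(\xi)
&=\beta^i_t\big(Y_t(\xi)-\hat y_t\big)-\sum_s\big(|o^i_{t,s}|+o^i_{t,s}\xi_s\big)-\sum_s\big(c^i_{t,s}-c^i_{t-1,s}\big)\xi_s^2\\
&\le\beta^i_t\big(Y_t(\xi)-\hat y_t\big).
\end{aligned}
$$
At the maximizer $\xi^*$ from Step 4, the right-hand side is zero for every test. Since $\mathcal C_t\subseteq\mathcal C_{t-1}$,
$$
\max_{\mathcal C_t}\Psi_t=\Psi_t(\xi^*)\le\Psi_{t-1}(\xi^*)\le\max_{\mathcal C_{t-1}}\Psi_{t-1}.
$$
Initially, $\Psi_0=\sum_i\pi_i\le1$. The true reward vector $r=(r_1,\dots,r_{T+n})$ belongs to $\mathcal C_T$. Thus $\Psi_T(r)\le1$, and $G^i_T(r)\le\ln(1/\pi_i)$ for every $i$.

**Completion.** Sum the identity for $G_t^i-G_{t-1}^i$ over $t$ at $\xi=r$. Since $Y_t(r)=\tilde y_t$ and $|r_s|\le1$,
$$
G^i_T(r)\ge\langle\beta^i,\tilde y-\hat y\rangle-2\sum_{t,s}|o^i_{t,s}|-\sum_sc^i_{T,s}.
$$
Lemma 10 gives (2). ∎

## C Proofs of the regret upper bounds

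Set $\kappa=540S_n$. For a comparator $f$, let $b_t=f(x_t)-\hat y_t$. The regret against $f$ is $R(f)=2\langle b,y-\hat y\rangle-\|b\|^2$. Using $2\langle b,y-\tilde y\rangle\le\frac12\|b\|^2+2\|y-\tilde y\|^2$ and (1), we obtain
$$
R(f)\le2\langle b,\tilde y-\hat y\rangle-\tfrac12\|b\|^2+826\,\Lambda_T(n). \tag{6}
$$

### C.1 Finitely many experts

*Upper bound in Theorem 2.* Give each expert $f$ the weight $1/N$ and the test $(f(x_t)-\omega)/(4\kappa)$. By (2),
$$
2\langle b,\tilde y-\hat y\rangle\le\tfrac12\|b\|^2+8\kappa\ln N.
$$
Hence (6) gives $R(f)\le4320\,S_n\ln N+826\,\Lambda_T(n)$.

If $L\le T$, then $nL\le2T$. Also $\ln N\le(L+1)\ln2\le\frac32L$. Therefore $S_n\ln N\le3TS_n/n\le3\Lambda_T(n)$, which proves the bound.

If $L>T$, then $n=1$ and $v=0$. In this case $\hat y=\tilde y$, and (1) bounds the learner's entire loss. ∎

*Proof of Corollary 3, given Theorem 2.* If $S<\infty$, Cauchy–Schwarz gives
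$$
T\rho_T^2\le T\Big(\sum_{k>T}k^{-2}\Big)(S-S_T)\le S-S_T. \tag{7}
$$
For $n=\lceil T/L\rceil$, it follows that $\Lambda_T(n)\le(L+1)S$. Conversely, $\Lambda_T(n)\ge TS_n/n\to LS$ as $T\to\infty$, whether or not $S$ is finite. This proves the first claim.

For $w_k=k^{-\alpha}$, the terms $k^2w_k^2$ decrease, so $S_m/m$ is nonincreasing. Also $T\rho_T^2=O(T^{3-2\alpha})$ and $T^{3-2\alpha}\le S_T$. Hence
$$
\Lambda_T(n)\asymp TS_n/n\qquad\text{for all }1\le n\le T. \tag{8}
$$
In the three stated cases, $S_n$ has order $1$, $\log(2n)$, and $n^{3-2\alpha}$, respectively. Substituting $n\asymp T/\log N$ finishes the proof. ∎

### C.2 General classes

*Proof of Theorem 5.* Assume that the right-hand side is finite. Let $\delta_j=2^{-j}\delta$, and let $\mathcal G_j$ be a minimal $\delta_j$-cover of $\mathcal F$. Choose $J$ such that $2WT\delta_J\le S_n$. Run Algorithm 1 with the following tests.

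- For $\varphi\in\mathcal G_0$, use $(\varphi(x_t)-\omega)/(8\kappa)$ with weight $1/(2|\mathcal G_0|)$.
- For $1\le j\le J$ and $(\varphi,\varphi')\in\mathcal G_j\times\mathcal G_{j-1}$ with $\|\varphi-\varphi'\|_\infty\le3\delta_j$, use $\lambda_j(\varphi-\varphi')(x_t)$ with weight $e^{-\ell_j}$, where
$$
\ell_j=(j+1)\ln2+2\ln|\mathcal G_j|,\qquad \lambda_j=\frac1{3\delta_j}\sqrt{\frac{\ell_j}{\kappa T}}.
$$

Since $|\mathcal G_{j-1}|\le|\mathcal G_j|$, the weights sum to at most one.

Fix $f\in\mathcal F$ and choose $f_j\in\mathcal G_j$ within $\delta_j$ of $f$. Identify each function with its values on $x_1,\dots,x_T$, and write $E=\tilde y-\hat y$. Then
$$
b=(f_0-\hat y)+\sum_{j=1}^J(f_j-f_{j-1})+(f-f_J).
$$
For the first part, (2) and $\|f_0-\hat y\|^2\le2\|b\|^2+2T\delta^2$ give
$$
2\langle f_0-\hat y,E\rangle\le\tfrac12\|b\|^2+\tfrac12T\delta^2+16\kappa\mathcal H(\delta).
$$
For each increment, (2) gives
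$$
\langle f_j-f_{j-1},E\rangle\le9\kappa\lambda_jT\delta_j^2+\ell_j/\lambda_j=6\delta_j\sqrt{\kappa T\ell_j}.
$$
Both $\tilde y_t$ and $\hat y_t$ lie in $Y_t(\mathcal C_t)$, so $|E_t|\le2W$. Thus $\langle f-f_J,E\rangle\le S_n$.

Finally, $\mathcal H$ is nonincreasing and at least $\ln2$. Therefore $\sum_j\delta_j\sqrt{\ell_j}\le C\int_0^\delta\sqrt{\mathcal H(\varepsilon)}\,d\varepsilon$. Substituting these bounds into (6) proves the theorem. ∎

*Upper bound in Theorem 6.* Assume $S<\infty$. Take $n=T$ and $\delta=\sqrt{S/T}$. By (7), $\Lambda_T(T)\le S$.

A grid on $[-1,1]^d$ gives $\mathcal N(\varepsilon)\le(1+W/\varepsilon)^d$, and Cauchy–Schwarz gives $W^2\le2S$. For $\varepsilon\le\delta$, it follows that
$$
\mathcal H(\varepsilon)\le Cd\ln(2T)+d\ln(\delta/\varepsilon).
$$
Every term in Theorem 5 is then at most $CSd\ln(2T)$. ∎

*Upper bound in Theorem 7.* Since $p<2$, the integral term in Theorem 5 is $O\big(\sqrt{T\delta^2\cdot S_n\delta^{-p}}\big)$ for $\delta\le1$. By (8),
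$$
V_T(\mathcal F)=O\big(T\delta^2+S_n\delta^{-p}+TS_n/n\big).
$$
If $\alpha>3/2$, take $n=T$ and $\delta=T^{-1/(2+p)}$. If $\alpha<3/2$, then $S_n\asymp n^{1-2a}$, and we take $n=\lceil T^{1/(1+ap)}\rceil$ and $\delta=n^{-a}$. In both cases, the bound is $O(T^{1-2a/(1+ap)})$. ∎

## D Proofs of the lower bounds

Each proof draws a random sequence and bounds the expected regret of an arbitrary learner from below. The worst-case regret is at least this average.

### D.1 A block construction

Fix integers $m,Q\ge1$ with $Qm\le T$, and signs $\sigma_1,\dots,\sigma_Q$. Set $r_s=\sigma_j$ for $jm<s\le(j+1)m$, and set all other rewards to zero.

Block $j$ consists of the rounds $t=jm-k+1$ with $1\le k\le m$. During this block, the rewards have revealed exactly $\sigma_1,\dots,\sigma_{j-1}$. Each return is a linear combination of the signs with nonnegative coefficients. The coefficient of $\sigma_j$ in $y_{jm-k+1}$ is
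$$
g_k=\sum_{l=k}^{k+m-1}w_l\ \ge\ \max\{kw_{2k-1},\,mw_{2m}\}.
$$
Grouping the indices $2k-1$ and $2k$ gives $S_{2m}\le8\sum_{k\le m}k^2w_{2k-1}^2$. Hence
$$
\sum_{k=1}^mg_k^2\ge S_m/8. \tag{9}
$$
Let $\mu_t$ be the contribution to $y_t$ of the signs revealed by round $t$. For $t>Qm$, we have $y_t=\mu_t$.

### D.2 Finitely many experts

*Lower bound in Theorem 2.* Fix $n\le m\le T$ and let $Q=\lfloor T/m\rfloor$. Then $Q\le L$. Draw the signs independently and uniformly.

For each of the $2^Q$ sign vectors, include an expert that predicts the corresponding returns exactly. Repeat experts if needed to reach $N$. The contexts do not depend on the drawn signs, and the best expert has zero loss.

At round $jm-k+1$, the conditional variance of the return is at least $g_k^2$. By (9),
$$
V_T(N)\ge\frac{QS_m}{8}\ge\frac{TS_m}{16m}.
$$

Next, set $r_s=0$ for $s\le T$ and $r_s=\sigma$ for $s>T$, where $\sigma$ is a uniform sign. Two experts cover both return sequences. Each of the first $T$ returns has conditional variance at least $\rho_T^2$, so $V_T(N)\ge T\rho_T^2$.

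The two bounds give $\Lambda_T(n)\le17V_T(N)$. ∎

### D.3 Linear predictors

*Lower bound in Theorem 6.* Fix $m$. Let $K=d-1$ and $J=\lfloor T/(Km)\rfloor$, with $T$ large enough that $J\ge1$. Divide $Q=KJ$ blocks into $K$ consecutive phases of $J$ blocks.

Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $[-1,1]$, and set $\theta_d=1$. Given $\theta$, draw the signs independently, with mean $\theta_i$ in phase $i$.

For a round $t=jm-k+1$ in phase $i$, let $\bar g_t\ge g_k$ be the sum of the coefficients in $y_t$ of the unrevealed signs of that phase. With $\mathbf e_i$ the standard basis vectors, set
$$
x_t=\bar g_t\mathbf e_i+\mu_t\mathbf e_d.
$$
For $t>Qm$, set $x_t=\mu_t\mathbf e_d$, so that $\theta$ has zero loss on these rounds. Each context depends only on observed rewards, and $\|x_t\|_1\le W$.

Signs in later phases are centered and independent of the history and of $\theta_i$. Therefore $\theta^\top x_t=\mu_t+\bar g_t\theta_i$ is the conditional mean of $y_t$ given the history and $\theta_i$. It follows that
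$$
\mathbb E\big[(\hat y_t-y_t)^2-(\theta^\top x_t-y_t)^2\big]
=\mathbb E(\hat y_t-\theta^\top x_t)^2
\ge g_k^2\,\mathbb E\operatorname{Var}(\theta_i\mid\text{history}).
$$
The variable $(1+\theta_i)/2$ has a uniform prior. After $l$ signs of phase $i$, its expected posterior variance is $1/(6(l+2))$. The corresponding quantity for $\theta_i$ is $2/(3(l+2))$. Summing and using (9),
$$
V_T(\mathcal F_d)\ge\frac{KS_m}{12}\sum_{l=0}^{J-1}\frac1{l+2}\ge\frac{KS_m}{12}\ln(1+J/2).
$$
Divide by $\ln T$, let $T\to\infty$, and then let $m\to\infty$. ∎

### D.4 Nonparametric classes

*Lower bound in Theorem 7.* On the contexts $(\mu,i)\in[-W,W]\times\{0,1,2,\dots\}$, consider the functions
$$
f_\theta(\mu,i)=\mu+\theta_i,\qquad \theta_0=0,\qquad |\theta_i|\le i^{-1/p}\ \text{ for }i\ge1.
$$
At accuracy $\varepsilon\le1$, only the coordinates $i\le\varepsilon^{-p}$ need to be discretized. Coordinate $i$ needs at most $2i^{-1/p}/\varepsilon$ points. Hence
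$$
\ln\mathcal N(\varepsilon)\le\sum_{1\le i\le\varepsilon^{-p}}\Big(\ln2+\frac1p\ln\frac{\varepsilon^{-p}}i\Big)\le\Big(\ln2+\frac1p\Big)\varepsilon^{-p}.
$$

Use $K$ phases of $J$ blocks of length $m$, where $KJm\le T$. Draw the signs independently and uniformly. Set $x_t=(\mu_t,i)$ in phase $i$, and $x_t=(\mu_t,0)$ after the last phase.

Let $Z_i$ be the sum of the signs in phase $i$. Define a comparator by
$$
\theta_i=\delta\operatorname{sgn}(Z_i)\quad(1\le i\le K),\qquad
\delta=\min\Big\{K^{-1/p},\ \frac{mw_{2m}}{\sqrt{3J}}\Big\},
$$
with all other coordinates zero. This comparator belongs to the class and has zero loss after the last phase.

Hölder's inequality gives $\mathbb E|Z_i|\ge(\mathbb EZ_i^2)^{3/2}/(\mathbb EZ_i^4)^{1/2}\ge\sqrt{J/3}$. By symmetry, $\mathbb E[\theta_i\sigma_j]\ge\delta/\sqrt{3J}$ for every sign in phase $i$. For signs in other phases, this expectation is zero.

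Since $\mu_t$ is the conditional mean of $y_t$ given the history, the learner's expected loss is at least $\mathbb E(y_t-\mu_t)^2$. Each round of phase $i$ therefore contributes expected regret at least
$$
\mathbb E\big[2\theta_i(y_t-\mu_t)-\theta_i^2\big]\ge\frac{2\delta\,mw_{2m}}{\sqrt{3J}}-\delta^2\ge\delta^2.
$$
Thus $V_T(\mathcal F)\ge KJm\,\delta^2$.

If $\alpha>3/2$, take $m=1$, $K=\lfloor T^{p/(2+p)}\rfloor$, and $J=\lfloor T/K\rfloor$. If $\alpha<3/2$, take $J=1$, $m=\lfloor T^{1/(1+ap)}\rfloor$, and $K=\lfloor T/m\rfloor$. In both cases, $KJm\ge T/2$ and $\delta\asymp T^{-a/(1+ap)}$. This proves the claimed rate. ∎
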